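# Scaling Laws for the Optimal Stability Margin of Mistuned Formations on Lattices and Doubling–Poincaré Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a formation of double-integrator vehicles with relative position feedback and absolute velocity feedback. Each position gain may differ from a nominal value $k_0$ by at most $\varepsilon<k_0$, and the aim is to maximize the stability margin. Earlier results on this problem concern lattices in which entire faces consist of reference vehicles.

We determine the optimal margin, up to constant factors, on every information graph that satisfies volume doubling and a Poincaré inequality. The result covers every formation size, every $\varepsilon\in(0,k_0)$ and every nonempty set of reference vehicles. The benefit of mistuning is governed by the largest capacity, per node, of the reference vehicles inside one ball of radius $k_0/\varepsilon$. An explicit design attains this order.

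On $D$-dimensional lattices we obtain two sharper results. We find exactly optimal gains, at every size and every $\varepsilon\in(0,k_0)$, when the reference vehicles form a face, a corner or any other upper set. For a fixed finite reference set inside a growing cube, we find the leading constant as $\varepsilon\to0$. The margin is then of order $\varepsilon^2/\log(k_0/\varepsilon)$ for $D=2$ and $\varepsilon^D$ for $D\ge3$.

## I. Introduction

A large group of vehicles can keep a prescribed shape and follow a constant-velocity trajectory using only local feedback. Each vehicle measures its own velocity and its position relative to its neighbors in an *information graph*. The trajectory enters through *reference vehicles*, which track it exactly. Errors decay at an asymptotic rate called the *stability margin*.

With identical gains, a bounded number of reference vehicles and bounded degrees, this margin vanishes as the formation grows. One remedy is *mistuning*, in which a vehicle weights some neighbors slightly more than others. This paper asks how much margin the best mistuning can give, and how the answer depends on the graph and on the placement of the reference vehicles.

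### A. Related literature

Barooah, Mehta and Hespanha [2] introduced mistuning for platoons. Hao, Barooah and Mehta [1] treated an $n_1\times\dots\times n_D$ lattice with one face of reference vehicles. Their Theorem 2 maximizes the margin over position gains within $\varepsilon$ of $k_0$, in the limit $\varepsilon\to0$ and through a PDE approximation. It gives the margin $2\varepsilon/(b_0(n_1-1))+O(n_1^{-2})$, where $b_0$ is the velocity gain. They left other graphs for future work.

The strongest subsequent result that we know of is due to Hao and Barooah [3]. They computed the spectrum of the design of [1] at fixed $\varepsilon$. For small $\varepsilon$, they showed that its margin is at least of order $\varepsilon^2/(k_0b_0)$ at every size. That work also uses a full face of reference vehicles, and it does not optimize over the gains. The same authors proved a size-independent rate for leaderless consensus on lattices, and gave numerical evidence for other geometric graphs [4]. For symmetric gains, the loss of margin with a single reference vehicle is discussed in [5].

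Several ideas used below come from other fields.

- Weights that decay exponentially with graph distance are familiar from biased random walks [6], [7].
- Hamel, Nadirashvili and Russ [8] optimized the principal Dirichlet eigenvalue over bounded drifts. Their optimal drift is parallel to the gradient of the eigenfunction, and Theorem 2 uses a discrete form of this principle.
- Two-sided capacity estimates for the Dirichlet eigenvalue without drift are due to Maz'ya and to Maz'ya and Shubin [9].
- We use the De Giorgi–Stampacchia iteration [10] and standard arguments for doubling spaces with a Poincaré inequality [11], [12].
- Theorem 3 uses a discrete form of the comparison of Qian and Zheng [13], and an inequality of Aldous–Brown type [14].

We prove the versions that we need.

### B. Contributions of this paper

The first contribution is a scaling law for the optimization problem of [1, Theorem 2] on all doubling graphs with a Poincaré inequality, with arbitrary reference vehicles. The upper bound covers all admissible gains, including those whose gain matrix has complex eigenvalues. One consequence is that a single reference vehicle gives a size-independent margin on these graphs. Another is the order of the number of reference vehicles needed to match a full face on a large lattice.

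The second contribution is sharp information on lattices. We give exactly optimal gains when the reference vehicles form an upper set. In particular, the design of [1] is optimal with no limit taken in $\varepsilon$ or in the size. We also find the leading constant of the optimal margin for a fixed finite reference set in a large cube, when $D\ge2$ and $\varepsilon$ is small.

Section II states the results, and Section III reduces the problem to a principal eigenvalue. Section IV bounds the margin of arbitrary gains, and Section V analyzes the designs. Section VI discusses the hypotheses. Theorem 3 is proved in the Appendix.

## II. Problem statement and main results

### A. Problem statement

The information graph $(V,E)$ is finite, simple, undirected and connected. It contains a set $R$ of $N_r\ge1$ reference vehicles and $N\ge1$ other vehicles. Let $p_i$ be one coordinate of the position error of vehicle $i$. The closed loop of [1] is
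$$
\ddot p_i=-\sum_{j\sim i}k_{ij}(p_i-p_j)-b_0\dot p_i\quad(i\notin R),\qquad p_i=0\quad(i\in R). \tag{1}
$$
Throughout, $b_0>0$ and $0<\varepsilon<k_0$.

**Definition 1.** Gains $k=(k_{ij})$ are *admissible* if $|k_{ij}-k_0|\le\varepsilon$ for all $i\notin R$ and $j\sim i$. The gains $k_{ij}$ and $k_{ji}$ may differ. The stability margin $S(k)$ is minus the largest real part of an eigenvalue of (1). Its maximum over admissible gains is $S^*$.

Write $d(i,j)$ for the graph distance, $B(x,\rho)=\{y:d(x,y)\le\rho\}$, and $f_A$ for the average of $f$ on $A$. Orient each edge $\{i,j\}$ arbitrarily and set $\nabla f=f_i-f_j$. Let $\mathcal E(f,g)=\sum_E\nabla f\,\nabla g$ and $\mathcal E(f)=\mathcal E(f,f)$. In $\mathcal E_A(f)$, only edges with both ends in $A$ are counted.

**Assumption 1.** There is $K\ge2$ such that, for all $x\in V$, all real $\rho>0$ and all $f:V\to\mathbb R$,
$$
|B(x,2\rho)|\le K|B(x,\rho)|, \tag{2}
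$$
$$
\sum_{B(x,\rho)}(f-f_{B(x,\rho)})^2\le K\rho^2\,\mathcal E_{B(x,K\rho)}(f). \tag{3}
$$

These are volume doubling and the Poincaré inequality. Every $n_1\times\dots\times n_D$ lattice satisfies them with $K$ depending only on $D$. Indeed, $|B(x,\rho)|$ is comparable to $\prod_l\min\{n_l,1+\rho\}$. Also, between $B(x,\rho)$ and $B(x,D\rho)$ lies a box with at most $2\rho+1$ nodes per side, whose Laplacian has spectral gap at least $4/(2\rho+1)^2$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$, and $X\asymp Y$ means $cY\le X\le CY$.

### B. Main result I: Optimal stability margin with arbitrary reference vehicles

The amount of mistuning defines a length in the graph,
$$
r=k_0/\varepsilon>1 .
$$

**Definition 2.** Let $Q(\varphi)=\mathcal E(\varphi)+r^{-2}\sum_V\varphi^2$. The *capacity* of $A\subset V$ at scale $r$ is $\operatorname{Cap}_r(A)=\min\{Q(\varphi):\varphi=1\text{ on }A\}$. Set
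$$
\kappa=\max_{x\in V}\frac{\operatorname{Cap}_r(R\cap B(x,r))}{|B(x,r)|},\qquad
\lambda_0=\min_{f|_R=0,\ f\ne0}\frac{\mathcal E(f)}{\sum_V f^2}. \tag{4}
$$

The number $\lambda_0$ governs the *symmetric design* $k_{ij}=k_0$. The *radial design* centered at a node $o$ is
$$
k_{ij}=k_0+\min\{\varepsilon,k_0/2\}\,\big(d(o,i)-d(o,j)\big). \tag{5}
$$
To implement it, a vehicle needs to know only which neighbors are closer to $o$ and which are farther.

**Theorem 1.** *Under Assumption 1, for every nonempty $R\subsetneq V$, every $b_0>0$ and every $\varepsilon\in(0,k_0)$,*
$$
S^*\asymp\min\Big\{b_0,\ \frac{k_0}{b_0}(\lambda_0+\kappa)\Big\}. \tag{6}
$$
*The constants depend only on $K$. This order is attained by the better of the symmetric design and the radial design centered at a node that attains the maximum in (4).*

*If $\lambda_0\le r^{-2}$, which holds whenever $N\ge KN_rr^2$, then $\lambda_0$ can be omitted from (6), and the radial design alone attains the order.*

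Taking $x\in R$ in (4) gives $\kappa\ge r^{-2}/|B(x,r)|\ge c\,r^{-2-\log_2K}$. Thus one reference vehicle, placed anywhere, keeps the optimal margin bounded away from zero as the formation grows. We shall also see that $\kappa\le Cr^{-2}$. The next result says how many reference vehicles are needed to reach this ceiling.

**Corollary 1.** *Consider the $D$-dimensional lattice with $n$ nodes per side, where $n\ge r$ and $N\ge KN_rr^2$. Put*
$$
N_c=1\ \ (D=1),\qquad N_c=\log(2r)\ \ (D=2),\qquad N_c=r^{D-2}\ \ (D\ge3).
$$
*Then, with constants depending only on $D$,*
$$
\max_{|R|=N_r}S^*\asymp\min\Big\{b_0,\ \frac{\varepsilon^2}{k_0b_0}\min\Big\{1,\frac{N_r}{N_c}\Big\}\Big\}.
$$
*For $N_r=1$ this order holds for every position of the reference vehicle.*

### C. Main result II: Exact gains and sharp constants on lattices

For $\lambda\ge0$ let
$$
\Phi(\lambda)=\tfrac12\Big(b_0-\operatorname{Re}\sqrt{b_0^2-4\lambda}\Big).
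$$
On the lattice $\prod_l\{0,\dots,n_l-1\}$, let $i^{l+}$ and $i^{l-}$ be the neighbors of $i$ in the positive and negative $l$-th directions. Call $R$ an *upper set* if $i\in R$ and $j\ge i$ coordinatewise imply $j\in R$. Examples are the face $\{i_1=n_1-1\}$ and the top corner.

**Theorem 2.** *Let $R$ be a nonempty proper upper set of a lattice. For all $b_0>0$ and $\varepsilon\in(0,k_0)$, the gains*
$$
k_{i,i^{l+}}=k_0+\varepsilon,\qquad k_{i,i^{l-}}=k_0-\varepsilon,\qquad l=1,\dots,D, \tag{7}
$$
*attain $S^*$.*

*If $R=\{i_1=n_1-1\}$, then so does the design of [1], which uses (7) for $l=1$ and $k_0$ otherwise. In that case*
$$
S^*=\Phi\Big(2k_0-2\sqrt{k_0^2-\varepsilon^2}\,\cos\theta\Big), \tag{8}
$$
*where $\theta$ is the unique root in $(0,\pi/n_1)$ of $\sqrt{k_0+\varepsilon}\,\sin(n_1\theta)=\sqrt{k_0-\varepsilon}\,\sin((n_1-1)\theta)$.*

The eigenvalue in (8) was computed in [3]. The new assertion in the face case is that no admissible gains do better.

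For a finite set $R\subset\mathbb Z^D$ with $D\ge3$, let $\operatorname{cap}(R)$ be the infimum of $\mathcal E(\varphi)$ over finitely supported $\varphi:\mathbb Z^D\to\mathbb R$ that equal $1$ on $R$.

**Theorem 3.** *Fix $D\ge2$, $k_0$, $b_0$ and a finite nonempty set $R\subset\mathbb Z^D$. Let $S_n^*$ be the optimal margin on the lattice $\{-n,\dots,n\}^D$ with reference set $R$. As $\varepsilon\to0$, both $\liminf_{n\to\infty}S_n^*$ and $\limsup_{n\to\infty}S_n^*$ equal*
$$
(1+o(1))\,\frac{k_0}{b_0}\,\Gamma\Big(\frac{\varepsilon}{k_0}\Big),\qquad
\Gamma(\delta)=\begin{cases}2\pi\delta^2/\log(1/\delta),&D=2,\\ \operatorname{cap}(R)\,\delta^D,&D\ge3.\end{cases}
$$
*The margin of the radial design centered at the origin has the same asymptotics.*

## III. Closed-loop dynamics and graph estimates

### A. Reduction to a principal eigenvalue

Define the $N\times N$ matrix $L=L(k)$ by $(Lf)_i=\sum_{j\sim i}k_{ij}(f_i-f_j)$ for $i\notin R$, where $f=0$ on $R$. The eigenvalues of (1) are the roots of $s^2+b_0s+\lambda=0$, as $\lambda$ ranges over the spectrum of $L$.

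The matrix $L$ has nonpositive off-diagonal entries. It has one irreducibly diagonally dominant block for each component of $V\setminus R$. By Perron–Frobenius theory, its eigenvalue of least real part is a real number $\lambda(k)>0$, with nonnegative left and right eigenvectors.

Call $k$ *reversible* if there are weights $\mu_i>0$ with $\mu_ik_{ij}=\mu_jk_{ji}$ for all neighbors $i,j\notin R$. Then $L$ is self-adjoint in $\ell^2(\mu)$. With $c_{ij}=\mu_ik_{ij}$ for an endpoint $i\notin R$,
$$
\lambda(k)=\min_{f|_R=0,\ f\neq0}\frac{\mathcal E^\mu(f)}{\sum\mu f^2},\qquad \mathcal E^\mu(f)=\sum_Ec_{ij}(\nabla f)^2. \tag{9}
$$

**Lemma 1.** *We have $S(k)\le\Phi(\lambda(k))$, with equality if $k$ is reversible. Moreover,*
$$
\min\{\lambda/b_0,\,b_0/2\}\le\Phi(\lambda)\le\min\{2\lambda/b_0,\,b_0/2\}.
$$

*Proof.* For $\lambda\ge0$, the largest real part of a root of $s^2+b_0s+\lambda$ is $-\Phi(\lambda)$. The function $\Phi$ is nondecreasing, and reversible gains give a real spectrum. This proves the first assertion. For the second, $\Phi(\lambda)=2\lambda/(b_0+\sqrt{b_0^2-4\lambda})$ if $\lambda\le b_0^2/4$, and $\Phi(\lambda)=b_0/2$ otherwise. ∎

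The eigenvalue $\lambda(k)$ scales linearly with the gains. In estimating it we therefore take $k_0=1$ and $\varepsilon=1/r$.

### B. Consequences of volume doubling

Taking $\rho=1/2$ in (2) shows that all degrees are less than $K$. With $\alpha=\log_2K$, iteration of (2) gives
$$
|B(x,\rho')|\le K(\rho'/\rho)^\alpha|B(x,\rho)|\qquad(0<\rho\le\rho'). \tag{10}
$$
In particular, $|B(y,\rho)|\le K(1+d(x,y)/\rho)^\alpha|B(x,\rho)|$.

A *$\rho$-net* of a set is a maximal subset whose points are more than $\rho$ apart. The balls of radius $\rho$ around these points cover the set, and the balls of radius $\rho/2$ are disjoint. By (10), for $m\ge1$ at most $Cm^\alpha$ net points lie within distance $m\rho$ of any node. Summing over annuli gives, for any $r$-net $X$ of $V$ and any $y\in V$,
$$
\sum_{x\in V}e^{-d(x,y)/r}\le C|B(y,r)|,\qquad \sum_{x\in X}e^{-d(x,y)/(2r)}\le C. \tag{11}
$$

Let $\chi_x=\min\{1,(2-d(x,\cdot)/r)_+\}$. This function equals $1$ on $B(x,r)$ and satisfies $|\nabla\chi_x|\le1/r$. Every edge that meets its support lies in $B(x,3r)$. Hence, for every $h$,
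$$
Q(\chi_xh)\le C\Big(\mathcal E_{B(x,3r)}(h)+r^{-2}\sum_{B(x,3r)}h^2\Big). \tag{12}
$$
The choice $h=1$ yields
$$
\kappa\le Cr^{-2}. \tag{13}
$$

## IV. Stability margin with arbitrary admissible gains

In this section Assumption 1 holds, $k$ is admissible and $\lambda=\lambda(k)$. For convenience set $k_{ij}=1$ when $i\in R$.

Formula (9) is not available for general gains. We instead express $\lambda$ as the flux of the left eigenvector into $R$. We then show that this eigenvector cannot concentrate below scale $r$, and bound the flux in each ball by a capacity.

### A. A preliminary bound

**Lemma 2.** $\lambda\le2\lambda_0+4Kr^{-2}$.

*Proof.* The right Perron vectors of the blocks of $L$ together form a vector $u>0$ on $V\setminus R$ with $Lu\ge\lambda u$. Let $f$ attain $\lambda_0$. Multiply row $i$ by $f_i^2/u_i$ and sum. On each edge within $V\setminus R$,
$$
k_{ij}f_i^2u_j/u_i+k_{ji}f_j^2u_i/u_j\ge2\sqrt{k_{ij}k_{ji}}\,f_if_j .
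$$
Consequently
$$
\lambda\sum f^2\le\sum_E\big(\sqrt{k_{ij}}f_i-\sqrt{k_{ji}}f_j\big)^2 .
$$
Since $|\sqrt{k_{ij}}-1|\le1/r$, each summand is at most $2(\nabla f)^2+4r^{-2}(f_i^2+f_j^2)$. Summing over edges proves the lemma. ∎

### B. The left eigenvector

Let $\xi\ge0$ be a left eigenvector for $\lambda$, extended by zero on $R$. Define
$$
J_{ij}=k_{ij}\xi_i-k_{ji}\xi_j,\qquad \nu_i=\sum_{j\sim i}k_{ji}\xi_j\ge0\quad(i\in R).
$$
The sum $\sum_{j\sim i}J_{ij}$ equals $\lambda\xi_i$ for $i\notin R$, and $-\nu_i$ for $i\in R$. Since $J$ is antisymmetric,
$$
\lambda\sum_V\xi=\sum_R\nu. \tag{14}
$$
Also $|J_{ij}-(\xi_i-\xi_j)|\le(\xi_i+\xi_j)/r$. Summation by parts therefore gives, for every $\psi:V\to\mathbb R$,
$$
\mathcal E(\xi,\psi)+\sum_R\nu\psi\le\lambda\sum_V\xi\psi+\frac1r\sum_E(\xi_i+\xi_j)|\nabla\psi|. \tag{15}
$$

Define the local average
$$
\bar\xi_x=\sum_{z\in V}\frac{e^{-d(x,z)/r}}{|B(z,r)|}\,\xi_z>0 .
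$$
The triangle inequality and (11) give
$$
\bar\xi_y\le e^{d(x,y)/r}\bar\xi_x,\qquad \sum\bar\xi\le C\sum\xi. \tag{16}
$$

**Lemma 3.** *If $\lambda\le(2+4K)r^{-2}$, then $\xi\le C\bar\xi$ on $V$.*

*Proof.* Let $x$ maximize $\xi/\bar\xi$, and normalize so that $\xi_x=1$. We must show that $\bar\xi_x\ge c$. Put $\ell=\lceil r\rceil<2r$ and $B=B(x,\ell)$. By (16), $\xi\le e^2<8$ on $B$.

*Energy of truncations.* Let $g=\xi-8d(x,\cdot)/\ell$. For $t\in[1/4,1/2]$, let $\psi_t=(g-t)_+$ on $B$ and $\psi_t=0$ elsewhere. The set $A_t=\{\psi_t>0\}$ contains $x$ and lies in $B(x,\ell-1)$.

At most $K|A_t|$ edges have $\nabla\psi_t\ne0$, and they all lie in $B$. On these edges,
$$
\nabla\xi\,\nabla\psi_t\ge(\nabla\psi_t)^2-8r^{-1}|\nabla\psi_t|.
$$
Thus (15) and the Cauchy–Schwarz inequality give
$$
\mathcal E(\psi_t)\le Cr^{-2}|A_t|+Cr^{-1}\big(|A_t|\,\mathcal E(\psi_t)\big)^{1/2}.
$$
It follows that
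$$
\mathcal E(\psi_t)\le Cr^{-2}|A_t|. \tag{17}
$$

*Functions with small support.* Put $a(t)=|A_t|/|B|$ and $\beta=2/\alpha$, and suppose that $a(t)\le1/(2K)$. Set $\rho=2\ell(2Ka(t))^{1/\alpha}\le2\ell$. For $y\in B$ we have $B\subset B(y,2\ell)$, so (10) gives $|B(y,\rho)|\ge2|A_t|$.

Hence $\psi_t$ vanishes on at least half of $B(y,\rho)$. By Cauchy–Schwarz and (3),
$$
\sum_{B(y,\rho)}\psi_t^2\le2\sum_{B(y,\rho)}\big(\psi_t-(\psi_t)_{B(y,\rho)}\big)^2\le2K\rho^2\mathcal E_{B(y,K\rho)}(\psi_t).
$$
Sum over a $\rho$-net of $B$. The enlarged balls have bounded overlap, so (17) yields
$$
\sum\psi_t^2\le C\rho^2\mathcal E(\psi_t)\le Ca(t)^\beta|A_t|. \tag{18}
$$

*Iteration.* Let $t_m=\frac12-2^{-m-2}$ and $a_m=a(t_m)$ for $m\ge0$. On $A_{t_{m+1}}$ we have $\psi_{t_m}\ge2^{-m-3}$. If $a_0\le1/(2K)$, then (18) gives
$$
a_{m+1}\le C_14^ma_m^{1+\beta}
$$
with $C_1=C_1(K)$. If also $C_1a_0^\beta\le4^{-1/\beta}$, induction gives $a_m\le a_04^{-m/\beta}\to0$. This is impossible, because every $A_{t_m}$ contains $x$.

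Therefore $a_0\ge c$. For $z\in A_{1/4}$ we have $\xi_z>1/4$, $d(x,z)<2r$ and $|B(z,r)|\le K|B|$. Hence $\bar\xi_x\ge a_0/(4e^2K)$. ∎

### C. Flux and capacity

**Lemma 4.** *If $\lambda\le(2+4K)r^{-2}$, then $\lambda\le C\kappa$.*

*Proof.* Fix $x\in V$ and put $A=R\cap B(x,r)$. Let $\varphi$ be $\chi_x$ times the minimizer for $\operatorname{Cap}_r(A)$. Then $\varphi=1$ on $A$, and (12) gives
$$
q:=Q(\varphi)\le C\kappa|B(x,r)|.
$$
By Lemma 3 and (16), $M:=\max_{B(x,3r)}\xi\le C\bar\xi_x$.

On an edge $\{i,j\}$ put $w=\big((\varphi_i^2+\varphi_j^2)/2\big)^{1/2}$. Then
$$
\nabla(\xi\varphi^2)=w^2\nabla\xi+\tfrac12(\xi_i+\xi_j)\nabla(\varphi^2),\qquad|\nabla(\varphi^2)|\le2w|\nabla\varphi|.
$$
Only edges within $B(x,3r)$ have $w\ne0$. From the definition of $q$,
$$
\sum_E(\nabla\varphi)^2\le q,\qquad\sum_V\varphi^2\le r^2q,\qquad\sum_Ew^2\le Kr^2q .
$$

Let $Y=\big(\sum_Ew^2(\nabla\xi)^2\big)^{1/2}$. Taking $\psi=\xi\varphi^2$ in (15) gives
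$$
Y^2-2MY\sqrt q\le\lambda r^2M^2q+2\sqrt K\,MY\sqrt q+4\sqrt K\,M^2q .
$$
Since $\lambda r^2\le2+4K$, this implies $Y\le CM\sqrt q$. Taking $\psi=\varphi^2$ in (15) now gives
$$
\sum_A\nu\le2Y\sqrt q+\lambda r^2Mq+4\sqrt K\,Mq\le C\kappa\,\bar\xi_x|B(x,r)| .
$$

By (2) and (16), the right side is at most $C\kappa\sum_{B(x,r/2)}\bar\xi$. Sum over $x$ in an $r$-net of $V$. The sets $A$ cover $R$, and the balls $B(x,r/2)$ are disjoint. Hence (14) and (16) give $\lambda\sum\xi\le C\kappa\sum\xi$. ∎

## V. Mistuning-based control design

### A. The radial design

Let $o$ attain the maximum in (4), and define $k_{ij}$ by (5) on all edges. These gains are reversible, with
$$
\mu_i=e^{-\sigma d(o,i)/r},\qquad \sigma=r\log\frac{1+\varepsilon'}{1-\varepsilon'},\qquad\varepsilon'=\min\{1/r,1/2\}.
$$
For all $r>1$ we have $\log3\le\sigma\le2\log3$, so $1\le\sigma\le3$. Also $c_{ij}=\mu_ik_{ij}\ge\frac12\max\{\mu_i,\mu_j\}$.

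**Lemma 5.** *Under Assumption 1, these gains satisfy $\lambda(k)\ge c\kappa$.*

*Proof.* Given $f:V\to\mathbb R$, write $m_x=f_{B(x,r)}$. We first prove that
$$
\sum\mu\,(f-m_o)^2\le Cr^2\mathcal E^\mu(f). \tag{19}
$$

Let $X$ be an $r$-net of $V$, and fix $x\in X$. Choose points $z_0=x,z_1,\dots,z_h=o$ along a shortest path, spaced $\lceil r\rceil$ apart except for a possibly shorter last step. Then $(l-1)r\le d(x,z_l)\le2lr$.

Put $F_l=\mathcal E_{B(z_l,3Kr)}(f)$. The balls $B(z_l,r)$ and $B(z_{l+1},r)$ have comparable size and lie in $B(z_l,3r)$. By (3),
$$
(m_{z_l}-m_{z_{l+1}})^2\le\frac{Cr^2F_l}{|B(z_l,r)|}\le\frac{Cr^2(1+l)^\alpha F_l}{|B(x,r)|}.
$$
Sum the differences and apply Cauchy–Schwarz with weights $(1+l)^2$. Together with (3) on $B(x,r)$, this gives
$$
\sum_{B(x,r)}(f-m_o)^2\le Cr^2\sum_{l=0}^h(1+l)^{\alpha+2}F_l .
$$

Since $z_l$ lies on a shortest path from $x$ to $o$, we have $\mu_x\le\mu_{z_l}e^{-d(x,z_l)/r}$. Every edge $\{i,j\}$ in $B(z_l,3Kr)$ therefore satisfies
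$$
\mu_x\le Ce^{-l/2}e^{-d(x,i)/(2r)}c_{ij}.
$$
Moreover $\mu\le e^3\mu_x$ on $B(x,r)$, and $\sum_l(1+l)^{\alpha+2}e^{-l/2}\le C$. Hence
$$
\sum_{B(x,r)}\mu\,(f-m_o)^2\le Cr^2\sum_Ee^{-d(x,i)/(2r)}c_{ij}(\nabla f)^2 .
$$
Summing over $x\in X$ and using (11) proves (19).

Now let $f$ vanish on $R$. The function $\chi_o(m_o-f)$ equals the constant $m_o$ on $R\cap B(o,r)$, and $\mu\ge e^{-9}$ on $B(o,3r)$. By the choice of $o$, (12) and (19),
$$
m_o^2\,\kappa|B(o,r)|\le Q\big(\chi_o(m_o-f)\big)\le C\mathcal E^\mu(f).
$$
By (11), $\sum\mu\le C|B(o,r)|$. Therefore
$$
\sum\mu f^2\le2\sum\mu\,(f-m_o)^2+2m_o^2\sum\mu\le C(r^2+\kappa^{-1})\,\mathcal E^\mu(f).
$$
The lemma follows from (13) and (9). ∎

*Proof of Theorem 1.* If $\lambda_0>r^{-2}$, Lemma 2 gives $\lambda(k)\le C\lambda_0$ for all admissible $k$. If $\lambda_0\le r^{-2}$, Lemmas 2 and 4 give $\lambda(k)\le C\kappa$ for all admissible $k$.

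Conversely, the symmetric design has $\lambda(k)=\lambda_0$, and the radial design has $\lambda(k)\ge c\kappa$. Both are reversible. Restoring the factor $k_0$ and applying Lemma 1 proves (6), and also its form without $\lambda_0$ when $\lambda_0\le r^{-2}$.

Finally, taking $f$ to be the indicator of $V\setminus R$ in (4) gives $\lambda_0\le KN_r/N$. ∎

### B. Choosing the reference vehicles

*Proof of Corollary 1.* Let $\mathcal L$ be the Laplacian of the whole lattice, and put
$$
\mathcal G=(\mathcal L+r^{-2}I)^{-1}=\int_0^\infty e^{-t/r^2}e^{-t\mathcal L}\,dt .
$$
Its entries are nonnegative and its rows sum to $r^2$. For a probability vector $\omega$ supported in $A$, Cauchy–Schwarz gives
$$
\operatorname{Cap}_r(A)\ge1/(\omega^T\mathcal G\omega), \tag{20}
$$
with equality when $A$ is a single node.

By reflection, the diagonal of the heat kernel of the $n$-node path lies between one and two times that of the $2n$-cycle. The latter is
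$$
\frac1{2n}\sum_{l=0}^{2n-1}e^{-2t(1-\cos(\pi l/n))}\asymp(1+t)^{-1/2}+\frac1n .
$$
Take products over the coordinates and integrate. Since $n\ge r$, we obtain $\mathcal G_{yy}\asymp r^{2-D}N_c$ for all $y$. Also $|B(x,r)|\asymp r^D$. For $N_r=1$ this gives $\kappa\asymp r^{-2}/N_c$ at every position.

Capacity is subadditive, because $Q(\max\{\varphi,\psi\})\le Q(\varphi)+Q(\psi)$. With (13), every placement therefore satisfies
$$
\kappa\le Cr^{-2}\min\{1,N_r/N_c\}. \tag{21}
$$

For the reverse bound, sample $N_r$ nodes independently and uniformly from a ball $B(x,r)$, and let $\omega$ be their empirical distribution. Then
$$
\mathbb E\,\omega^T\mathcal G\omega\le\frac{\max_y\mathcal G_{yy}}{N_r}+\frac{r^2}{|B(x,r)|}\le Cr^{2-D}\Big(\frac{N_c}{N_r}+1\Big).
$$
Choose an outcome that satisfies this bound, and let $R$ be any set of $N_r$ nodes containing the sampled ones. By (20), $\kappa\ge cr^{-2}\min\{1,N_r/N_c\}$. Theorem 1 completes the proof. ∎

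### C. Exactly optimal gains

*Proof of Theorem 2.* Let $L^*$ be the matrix of the gains (7), and let $\lambda^*$ be its principal eigenvalue. These gains are reversible with $\mu_i=\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^{i_1+\dots+i_D}$. The set $V\setminus R$ is connected, since each of its nodes has a decreasing path to the origin that avoids $R$. Hence $L^*$ has a positive principal eigenvector $u$, unique up to scale.

We claim that $u$, extended by zero on $R$, is nonincreasing in each coordinate. Let $\mathcal C$ be the closed cone of nonnegative, coordinatewise nonincreasing functions that vanish on $R$. Interpret $i^{l\pm}$ as $i$ when that neighbor does not exist. For $i\notin R$,
$$
\big((2D\,I-L^*)f\big)_i=\sum_{l=1}^D\big[(1+\varepsilon)f_{i^{l+}}+(1-\varepsilon)f_{i^{l-}}\big].
$$
The maps $i\mapsto i^{l\pm}$ preserve order, and the indicator $\mathbf 1$ of $V\setminus R$ belongs to $\mathcal C$. Thus $2D\,I-L^*$ preserves $\mathcal C$, and so does $e^{-tL^*}$. As $t\to\infty$, the vector $e^{\lambda^*t}e^{-tL^*}\mathbf 1$ converges to a positive multiple of $u$. This proves the claim.

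The gains (7) therefore maximize every term $k_{ij}(u_i-u_j)$. For any admissible $k$ we get $L(k)u\le\lambda^*u$. Pairing this with a nonnegative left eigenvector for $\lambda(k)$ gives $\lambda(k)\le\lambda^*$. By Lemma 1, $S(k)\le\Phi(\lambda^*)$, with equality for (7).

Now let $R=\{i_1=n_1-1\}$. The equation for $\theta$ has a root in $(0,\pi/n_1)$, since its left side is the larger near $0$ and the smaller at $\pi/n_1$. For any such root put
$$
u_i=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{m/2}\sin(m\theta),\qquad m=n_1-1-i_1 .
$$
Direct substitution gives $Lu=(2-2\sqrt{1-\varepsilon^2}\cos\theta)u$, whatever the gains in the directions $l\ge2$. The equation for $\theta$ is exactly the condition needed at $i_1=0$.

Since $u>0$ off $R$, this eigenvalue is the principal one. In particular, $\theta$ is unique. The design of [1] has the same principal eigenvalue as (7), and it is reversible with $\mu_i=\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^{i_1}$. It is therefore optimal, and (8) follows. ∎

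## VI. Discussion

### A. The role of the Poincaré inequality

Theorem 1 fails under doubling alone. Join two three-dimensional cubes of side $n$ by one edge between corners, and let $R$ be the whole first cube. Condition (2) holds uniformly in $n$. For large $n$, some ball of radius $r$ lies in $R$, so $\kappa\ge r^{-2}$.

Adding the attached corner of the second cube to $R$ cannot decrease $\lambda(k)$. What remains is a cube with one reference vehicle. Lemmas 2 and 4 and (21) then give $\lambda(k)\le Cr^{-3}$ for large $n$. Hence the lower bound in (6) cannot hold uniformly in $r$ on these graphs.

### B. Mistuning the velocity gains

The order in (6) is unchanged if each vehicle may also choose a velocity gain $b_i\in[b_0/2,2b_0]$. The trace of the state matrix gives $S\le b_0$.

Suppose that $\lambda=\lambda(k)\le b_0^2/16$. The principal eigenvalue of $L-\tau\operatorname{diag}(b_i)+\tau^2I$ is continuous in $\tau\ge0$ and positive at $\tau=0$. It is at most $\lambda-\tau b_0/2+\tau^2$, so it vanishes at some $\tau\le4\lambda/b_0$. Then $-\tau$ is a closed-loop eigenvalue. In all cases $S\le\min\{b_0,16\lambda/b_0\}$, and the bounds of Section IV apply.

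### C. Comparison to earlier work

The formula of [1] is a first-order expansion in $\varepsilon$, and [3] evaluates the same design at fixed $\varepsilon$. Theorem 2 shows that the margin found in [3] is the maximum over all admissible gains.

On a cube, that design uses about $N^{1-1/D}$ reference vehicles. Suppose that $\varepsilon^2\le k_0b_0^2$ and the cube is large. By Corollary 1, a number of well-placed reference vehicles of order $N_c$ is necessary and sufficient for the same order of margin. This number does not depend on $N$. With a fixed number of reference vehicles, the dimension instead enters through the dependence on $\varepsilon$, as Theorem 3 makes precise.

Without drift, the principal eigenvalue is limited by large balls in which the Dirichlet set has little capacity [9]. With mistuning, the term $\kappa$ in (6) is determined by the *best* ball of radius $r$.

All results here concern eigenvalues. Asymmetric control can amplify disturbances in related platoon models [15], and we make no claim about transients or disturbance gains.

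## VII. Conclusion

On doubling graphs with a Poincaré inequality, the optimal stability margin under bounded mistuning is determined up to constants by two quantities. One is the eigenvalue of the symmetric formation. The other is the largest capacity per node of the reference vehicles in a ball of radius $k_0/\varepsilon$. On lattices we obtained exactly optimal gains for upper sets, and sharp small-$\varepsilon$ constants for fixed finite reference sets in large cubes. A comparable law for graphs with bottlenecks or exponential volume growth is not addressed here.

## Appendix: Proof of Theorem 3

Take $k_0=1$ and $\varepsilon\le1/2$, and write $V_n=\{-n,\dots,n\}^D$. Constants may now depend on $D$ and $R$. We always let $n\to\infty$ before $\varepsilon\to0$.

Since $\Phi(\lambda)\sim\lambda/b_0$ as $\lambda\to0$, Lemma 1 reduces the theorem to two claims:

- the radial design has $\lambda(k)\ge(1-o(1))\Gamma(\varepsilon)$;
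- uniformly over admissible gains, $\lambda(k)\le(1+o(1))\Gamma(\varepsilon)$.

We use the following classical facts [16, Chs. 4 and 6], stated for unit edge weights. For $R\subset B(0,\rho)$, let $\varphi_\rho$ equal $1$ on $R$, vanish outside $B(0,\rho)$ and be harmonic elsewhere. Put $\operatorname{cap}_\rho=\mathcal E(\varphi_\rho)$.

- If $D=2$, then $\operatorname{cap}_\rho\sim2\pi/\log\rho$ as $\rho\to\infty$.
- If $D\ge3$, then $\operatorname{cap}_\rho\to\operatorname{cap}(R)>0$. Moreover, some probability vector $\omega$ on $R$ satisfies $\sum\omega_x\omega_y\mathcal G_0(x,y)=1/\operatorname{cap}(R)$. Here $\mathcal G_0$ is the Green function of the walk on $\mathbb Z^D$ that jumps to each neighbor at rate $1$.

### A. A comparison process

Let $P_t(x,y)$ be the transition function of the chain on $\mathbb Z^D$ whose jump rates are the gains (5) with $o=0$. It is reversible for the probability measure
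$$
\mu(x)=\varepsilon^D\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{\|x\|_1}.
$$
Its coordinates are independent copies of a chain on $\mathbb Z$, whose transition function we call $h_t$.

The absolute value of a coordinate is a birth–death chain. Two independent copies of such a chain cannot cross without meeting, so $h_t(x,0)$ is nonincreasing in $|x|$. For fixed $y$, the function $w_t(x)=P_t(x-y,0)$ therefore satisfies
$$
\partial_tw_t(x)=\sum_{x'\sim x}\ \max_{|k-1|\le\varepsilon}k\,\big(w_t(x')-w_t(x)\big). \tag{22}
$$
Thus $w$ is a supersolution of the backward equation for every choice of admissible rates. In particular, $P_t(x,y)\le w_t(x)\le P_t(0,0)$.

Put $a=\sqrt{1-\varepsilon^2}$. After symmetrization, minus the one-dimensional generator is a tridiagonal operator $H$. Its off-diagonal entries are $-a$. Its diagonal entries are $2$, except for $2-2\varepsilon$ at the origin. The rank-one resolvent formula gives
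$$
(H-z)^{-1}(0,0)=\Big(\sqrt{(2-z)^2-4a^2}-2\varepsilon\Big)^{-1},
$$
where the square root behaves as $-z$ at infinity. The only pole is $z=0$, and it carries spectral mass $\varepsilon$. Stieltjes inversion along $z=2-2a\cos\theta$ gives
$$
h_t(0,0)=\varepsilon+\frac1\pi\int_0^\pi e^{-t(2-2a\cos\theta)}\frac{a^2\sin^2\theta}{a^2\sin^2\theta+\varepsilon^2}\,d\theta .
$$

Let $h_t^0=\pi^{-1}\int_0^\pi e^{-2t(1-\cos\theta)}d\theta$, so that $h^0_t\sim(4\pi t)^{-1/2}$ as $t\to\infty$. Since $2-2a\ge\varepsilon^2$, we obtain for all $x,y$
$$
P_t(x,y)\le(\varepsilon+\eta_t)^D,\qquad\eta_t:=e^{-\varepsilon^2t}h^0_{at}\le Ce^{-\varepsilon^2t}(1+t)^{-1/2}. \tag{23}
$$

### B. Lower bound for the radial design

Restrict the chain to $V_n$ by suppressing jumps out of the cube. Let $P^{(n)}_t$ and $\mu_n$ be its transition function and stationary distribution.

Its spectral gap is at least $\varepsilon^2$. In one dimension, delete the row and column of the origin from the symmetrized matrix. By Gershgorin's theorem, the remaining eigenvalues are at least $2-2a$. The end rows cause no loss, because $1+\varepsilon-a\ge2-2a$. Interlacing gives the claim in one dimension, and a product of identical chains has the same gap.

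Let $\phi_0=1,\phi_1,\dots$ be an orthonormal eigenbasis of minus the generator in $\ell^2(\mu_n)$, with eigenvalues $\gamma_l$. Let $\omega$ be a probability vector on $R$, chosen as above if $D\ge3$. If $f=\sum_l\hat f_l\phi_l$ vanishes on $R$, then $\hat f_0=-\sum_{l\ge1}\hat f_l\,\omega^T\phi_l$. Cauchy–Schwarz and (9) therefore give
$$
\frac1{\lambda(k)}\le\varepsilon^{-2}+\sum_{l\ge1}\frac{(\omega^T\phi_l)^2}{\gamma_l}
=\varepsilon^{-2}+\sum_{x,y\in R}\omega_x\omega_y\int_0^\infty\Big(\frac{P^{(n)}_t(x,y)}{\mu_n(y)}-1\Big)dt .
$$
The integrand is at most $e^{-\varepsilon^2t}(\mu_n(x)\mu_n(y))^{-1/2}$ in absolute value. By dominated convergence,
$$
\limsup_{n\to\infty}\frac1{\lambda(k)}\le\varepsilon^{-2}+\sum_{x,y\in R}\omega_x\omega_y\frac{Z(x,y)}{\mu(y)},\qquad Z(x,y)=\int_0^\infty\big(P_t(x,y)-\mu(y)\big)dt. \tag{24}
$$

On $R$ we have $\mu(y)=\varepsilon^D(1+O(\varepsilon))$. By the exponential bound just used, times beyond $\varepsilon^{-5/2}$ contribute $o(1)$ to $Z$. Up to that time, replacing $\mu(y)$ by $\varepsilon^D$ costs $O(\varepsilon^{D-3/2})=o(1)$. For each fixed $\tau\ge0$, (23) thus gives
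$$
Z(x,y)\le\int_0^\tau P_t(x,y)\,dt+\int_\tau^\infty\big((\varepsilon+\eta_t)^D-\varepsilon^D\big)dt+o(1).
$$
Note that $\int_0^\infty\eta_t\,dt\le C/\varepsilon$.

For $D=2$, take $\tau=0$. Then
$$
Z(x,y)\le\int_0^\infty\eta_t^2\,dt+O(1)=(1+o(1))\frac{\log(1/\varepsilon)}{2\pi}.
$$

For $D\ge3$ and $\tau\ge1$, the second integrand is at most $C(\eta_t^D+\varepsilon^{D-1}\eta_t)$. Its integral is at most $C(\tau^{-1/2}+\varepsilon^{D-2})$. As $\varepsilon\to0$, the first integral converges to that of the unbiased walk, which is at most $\mathcal G_0(x,y)$. Letting $\tau\to\infty$ gives $\limsup_{\varepsilon\to0}Z(x,y)\le\mathcal G_0(x,y)$.

In both cases $\varepsilon^{-2}=o(1/\Gamma(\varepsilon))$. The right side of (24) is therefore at most $(1+o(1))/\Gamma(\varepsilon)$, which proves the first claim.

### C. Upper bound for all gains

Let $k$ be admissible on $V_n$. Put $\lambda=\lambda(k)$, and normalize the left eigenvector by $\sum\xi=1$. All estimates below are uniform in $k$. For large $n$ we have $\lambda_0\le\varepsilon^2$. Lemmas 2 and 4 and (21) then give
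$$
\lambda\le C\varepsilon^2/\log(1/\varepsilon).
$$
Take $t=\varepsilon^{-2}\sqrt{\log(1/\varepsilon)}$, so that $\lambda t=o(1)$ and $\eta_t=o(\varepsilon)$.

Let $\rho$ be independent of $n$, with $R\subset B(0,\rho)$, and fix $y\in B(0,\rho+1)\setminus R$. By (22) and $w\ge0$, the restriction of $w$ to $V_n\setminus R$ satisfies $\partial_tw+Lw\ge-\delta_n$ up to time $t$. Here $\delta_n$ is $2D$ times the maximum of $w$ on the boundary of the cube during that period. It accounts for the missing neighbors, and it tends to zero as $n\to\infty$ because the jump rates are bounded.

The semigroup generated by $-L$ is nonnegative and has row sums at most $1$. By Duhamel's formula,
$$
(e^{-tL})_{xy}\le w_t(x)+t\delta_n\le(\varepsilon+\eta_t)^D+t\delta_n .
$$
Since $e^{-\lambda t}\xi_y=\sum_x\xi_x(e^{-tL})_{xy}$, it follows for large $n$ that
$$
M:=\max_{B(0,\rho+1)}\xi\le(1+o(1))\,\varepsilon^D. \tag{25}
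$$

Now take $\psi=\varphi_\rho$ in (15). By (14), $\sum_R\nu\psi=\lambda$. In the identity
$$
-\mathcal E(\xi,\psi)=\sum_i\xi_i\sum_{j\sim i}(\psi_j-\psi_i),
$$
only nodes at distance in $(\rho,\rho+1]$ from the origin contribute. This is because $\xi=0$ on $R$ and $\psi$ is harmonic on $B(0,\rho)\setminus R$. At these nodes the inner sums are nonnegative, and they add up to the total current $\operatorname{cap}_\rho$. Applying Cauchy–Schwarz to the last term of (15), we obtain
$$
\lambda\le M\operatorname{cap}_\rho+C\lambda M\rho^D+C\varepsilon M\big(\rho^D\operatorname{cap}_\rho\big)^{1/2}. \tag{26}
$$

For $D\ge3$, keep $\rho$ fixed. Then (25) and (26) give $\lambda\le(1+o(1))\operatorname{cap}_\rho\,\varepsilon^D$. Letting $\rho\to\infty$ proves the second claim.

For $D=2$, take $\rho=1/(\varepsilon\log(1/\varepsilon))$. Then $\operatorname{cap}_\rho\sim2\pi/\log(1/\varepsilon)$ and $M\rho^2=o(1)$. Also $\varepsilon\rho\sqrt{\operatorname{cap}_\rho}=o(\operatorname{cap}_\rho)$. Hence (25) and (26) give $\lambda\le(1+o(1))\Gamma(\varepsilon)$, which completes the proof. ∎
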